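# A Short Error Analysis of Spectral Dynamic Embedding for Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the policy evaluation theorem of Zhou et al. [2024, Theorem 1] for zero-sum Markov games with continuous state. It covers random and Nyström features, with the same estimator, the same rates and explicit constants. A determinant identity and Markov's inequality replace the empirical-process theory behind the Nyström rate, and one scalar recursion controls least-squares evaluation. We then examine the $\tilde O((1-\gamma)^{-3}\epsilon^{-1})$ iteration complexity that they derive from the theorem. This claim is false with the parameters as printed. We prove it after changing the policy updates, keeping their features and critic.

## 1 Introduction

In a Markov game with Gaussian transition noise, the transition density is a kernel. A low-rank approximation of this kernel therefore gives features for every value function at once. Zhou et al. [2024] build the algorithm SDEPO on this observation. Their Theorem 1 bounds the error of its critic, and their Proposition 1 deduces an iteration complexity.

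Their proof of the theorem imports its two hardest steps, the Nyström rate and the statistical error, from Ren et al. [2023]. The first of these builds on the local Rademacher analysis of Hayakawa et al. [2023]. We know of no simpler proof in the literature. Table 1 shows how the steps can be done directly.

| Step | Earlier proof | This paper |
|---|---|---|
| Random features | Concentration of a Hilbert-space mean | The same (Lemma 1) |
| Nyström features | Uniform deviation bounds for random projections | Markov's inequality for a determinant |
| Least squares | Two comparisons with the projected Bellman fixed point | One recursion against the true $Q$ |
| Conditioning constant $\Upsilon_2$ | Part of the imported statistical bound | A trace inequality, used only to match their form |

*Table 1: Ingredients of the two proofs of Theorem 1.*

Our contributions are the following.

1. We prove their Theorem 1 at full strength (Appendix A). The only concentration result that we quote is McDiarmid's inequality. We need neither their feature-independence assumption nor decay of the Mercer eigenvalues.
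2. We give a counterexample to their Proposition 1 as printed (Appendix C). For a modified actor and any initial distribution with a density, we prove the claimed complexity, counting all inner iterations (Appendix B). This part concerns a modified algorithm. We do not claim the rate for the printed one.

### 1.1 Related works

**Spectral embeddings and policy evaluation.** The closest work is the single-agent analysis of Ren et al. [2023]. Our random-feature argument is that of Rahimi and Recht [2008], and the contraction in the stationary norm is due to Tsitsiklis and Van Roy [1997]. Wang et al. [2026] study integrated random-feature errors and critic conditioning in networked systems.

**Nyström approximation.** Controlling a Nyström residual by ridge leverage scores is an established technique [Alaoui and Mahoney, 2015; Rudi et al., 2015]. The determinant identity is the elliptical potential of the bandit literature [Srinivas et al., 2010; Abbasi-Yadkori et al., 2011], where its use with monotone scores is also familiar. We combine these ideas to get the fast rate.

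**Policy optimization for games.** The outer loop is the policy iteration of Hoffman and Karp [1966], whose errors were analyzed by Perolat et al. [2015]. Li et al. [2026] give a recent continuous-state treatment. All three of our changes to the actor are borrowed:

- optimistic updates [Rakhlin and Sridharan, 2013], analyzed as in Malitsky and Tam [2020] and used in a tabular two-stage scheme by Alacaoglu et al. [2022];
- keeping the old policy where it is better, as in the monotonicity technique of Sidford et al. [2018];
- geometrically increasing step sizes [Xiao, 2022].

## 2 Background and Preliminaries

### 2.1 Simultaneous-Move Markov Games

The state space is $\mathbb R^d$, and each player has the finite action set $\mathcal A$. Write $z=(s,a,b)$. Rewards satisfy $|r(z)|\le1$, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. All functions and policies are measurable.

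**Assumption 1.** The transition law is $P(\cdot|z)=\mathcal N(f(z),\sigma^2I_d)$, where $\|f(z)\|\le c_f$.

Put $PV(z)=\int V(s')P(ds'|z)$. Let $\pi=(x,y)$ be a pair of stationary policies, where $x$ maximizes and $y$ minimizes. Its value functions satisfy $Q^\pi=r+\gamma PV^\pi$. We write $V^{*,y},Q^{*,y}$ for the values of a best response to $y$, and $V^*,Q^*$ for the values of the game. All of these are bounded by $H$ in absolute value.

A policy in place of an action means averaging over it, and $\operatorname{val}$ is the value of a matrix game. The Bellman and Shapley equations read
$$V^{*,y}(s)=\max_aQ^{*,y}(s,a,y),\qquad V^*(s)=\operatorname{val}Q^*(s,\cdot,\cdot).$$

Let $\nu=\nu_\pi$ be the stationary law of $z$ under $\pi$, and $\|\cdot\|_\nu$ the norm of $L^2(\nu)$. If $z'$ is the successor of $z$, set $P^\pi F(z)=\mathbb E[F(z')\mid z]$. Then $P^\pi Q^\pi=PV^\pi$. Jensen's inequality and stationarity give $\|P^\pi F\|_\nu\le\|F\|_\nu$.

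### 2.2 A concentration inequality

Fix $\delta\in(0,1)$ and put $\iota=1+\sqrt{2\log(3/\delta)}$.

**Lemma 1** (cf. Rahimi and Recht [2008]). *Take $n$ i.i.d. vectors of norm at most $M$ in a separable Hilbert space. With probability at least $1-\delta/3$, their average is within $\iota M/\sqrt n$ of its expectation.*

*Proof.* Let $Z$ be this distance. Independence gives $\mathbb EZ^2\le M^2/n$, so $\mathbb EZ\le M/\sqrt n$. Changing one vector changes $Z$ by at most $c=2M/n$. Apply McDiarmid's [1989] inequality, $\Pr(Z>\mathbb EZ+t)\le e^{-2t^2/(nc^2)}$. $\square$

## 3 Policy Optimization with Spectral Dynamic Embedding

### 3.1 The embedding and its truncations

Fix $\alpha\in(0,1)$. Let $p$ be the density of $\mathcal N(0,\alpha^{-2}\sigma^2I_d)$, and set
$$k(s,s')=e^{-\frac{(1-\alpha^2)\|s-s'\|^2}{2\sigma^2}},\qquad \bar f=\frac f{1-\alpha^2},\qquad g=\alpha^{-d}e^{\frac{\alpha^2\|f\|^2}{2(1-\alpha^2)\sigma^2}},\qquad \tilde g=\sup_zg(z).$$
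Completing the square gives
$$P(s'|z)=g(z)\,k(\bar f(z),s')\,p(s').\tag{1}$$

The features of Zhou et al. are $\phi=(\psi,r)$, with two choices of $\psi$.

**Random features.** Draw $\omega_1,\dots,\omega_m$ independently from $\mathcal N(0,\sigma^{-2}I_d)$, and take
$$\psi=g\cdot\Big(\cos\tfrac{\omega_i^\top f}{\sqrt{1-\alpha^2}},\ \sin\tfrac{\omega_i^\top f}{\sqrt{1-\alpha^2}}\Big)_{i\le m}.$$

**Nyström features.** Draw $N\ge m$ landmarks $\bar s_1,\dots,\bar s_N$ independently from $p$, the sampling law of their Proposition D.2. The Gram matrix $(k(\bar s_i,\bar s_j))_{i,j}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$ and orthonormal eigenvectors $U_1,\dots,U_N$. Set $\lambda_{N+1}=0$, and take
$$\psi=g\cdot\big(e_i(\bar f)\big)_{i\le m},\qquad e_i=\lambda_i^{-1/2}\sum_jU_{ij}\,k(\bar s_j,\cdot).$$
The $e_i$ are orthonormal in the reproducing kernel Hilbert space $\mathcal H$ of $k$. Hence $\sum_ie_i(s)^2\le k(s,s)=1$.

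In both cases $\|\phi\|^2\le B^2:=2m\tilde g^2$. We write $\mathcal F$ for the span of the coordinates of $\phi$.

### 3.2 Policy evaluation

Draw $n$ independent transitions $(z_i,z_i')$ under $\pi$, with $z_i\sim\nu_\pi$. Starting from $\hat Q_0=0$, the critic of SDEPO computes
$$\hat Q_{l+1}=\arg\min_{F\in\mathcal F}\sum_{i\le n}\big(F(z_i)-r(z_i)-\gamma\hat Q_l(z_i')\big)^2,\qquad 0\le l<L.\tag{2}$$

### 3.3 Policy improvement

This subsection is not needed for Theorem 1. As in Appendix E.1 of Zhou et al., let $\mathrm{Critic}(x,y)$ mix each policy with the uniform policy, with weight $\beta$, and run (2) on fresh samples.

Let $y_0$ be uniform. Each round $k=0,\dots,K$ has two stages, and the first is skipped when $k=0$.

**Stage 1.** Compute $\hat Q=\mathrm{Critic}(x_{k-1},y_{k-1})$. At a state $s$, put $M=\hat Q(s,\cdot,\cdot)$ and $\eta=1/(4H)$. From uniform $x^{-1}=x^0$ and $y^{-1}=y^0$, take $T$ steps of
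$$x^{t+1}\propto x^t e^{\eta M(2y^t-y^{t-1})},\qquad y^{t+1}\propto y^te^{-\eta M^\top(2x^t-x^{t-1})}.\tag{3}$$
Let $y_k(s)$ be whichever of $\bar y=\frac1T\sum_{t=1}^Ty^t$ and $y_{k-1}(s)$ has the smaller value of $\max_a(My)_a$.

**Stage 2.** From uniform $x'_0$, take $T$ natural policy gradient steps
$$x'_{t+1}(a|s)\propto x'_t(a|s)\exp\big(R^{t+1}\hat Q^{(t)}(s,a,y_k)\big),\qquad \hat Q^{(t)}=\mathrm{Critic}(x'_t,y_k).$$
Output $x_k=x'_T$.

The policies can be evaluated at any state from the stored critic weights.

## 4 Theoretical Results

We use Assumption 3 of Zhou et al. and, for Nyström features, part of the hypothesis of their Proposition D.2.

**Assumption 2.** There are $\Upsilon_1,\Upsilon_2>0$ such that, for every $\pi$, we have $\Sigma:=\mathbb E_\nu[\phi\phi^\top]\succeq\Upsilon_1I$, and every eigenvalue of $A:=\mathbb E_\nu[\phi(\phi-\gamma P^\pi\phi)^\top]$ has modulus at least $\Upsilon_2$.

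The matrix $A$ need not be symmetric. Our condition follows from their $\lambda_{\min}(A)\ge\Upsilon_2$, whether that refers to eigenvalues, singular values or the symmetric part.

**Assumption 3** (Nyström features only). For constants $c_1,c_2,h>0$, we have $\lambda_j/N\le c_1e^{-c_2j^{1/h}}$ for all $j$, and $m\ge\lfloor(2\log N/c_2)^h\rfloor$.

**Theorem 1.** *Fix $\pi$ and let $L\ge H\log n$. Outside an event of probability $\delta$, the following holds whenever the assumptions above are satisfied and $\sqrt n\ge8\iota HB^2/\Upsilon_1$:*
$$\|Q^\pi-\hat Q_L\|_\nu\le\frac{4\tilde g\,\varepsilon_{\rm ker}}{(1-\gamma)^2}+\frac{72\,\iota\,\tilde g^6m^3}{(1-\gamma)\Upsilon_1^2\Upsilon_2\sqrt n}.\tag{4}$$
*Here $\varepsilon_{\rm ker}=\iota/\sqrt m$ for random features and $\varepsilon_{\rm ker}=2\Lambda/N$ for Nyström features, with*
$$\Lambda=1+c_1+\log(3/\delta)+(3\log N/c_2)^h\log(1+N^2).$$

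These are bounds (13) and (14) of Zhou et al. The condition on $n$ makes explicit the "sufficiently large $n$" of their Proposition D.3. It can be dropped whenever the right side of (4) is at most the trivial value $H$ (Remark A.1).

We turn to policy optimization. Fix an initial distribution $\mu_0$. A call $\hat Q=\mathrm{Critic}(x,y)$ is *$\zeta$-accurate* if its error $e(s)=\max_{a,b}|\hat Q-Q^{x,y}|(s,a,b)$ satisfies
$$Pe\le\zeta\ \text{ everywhere},\qquad \int\min(e,H)\,d\mu_0\le\zeta .$$
The two stages have the following guarantees.

**Lemma 2** (Stage 1). *If the entries of $M$ lie in $[-2H,2H]$, then $\max_a(M\bar y)_a\le\operatorname{val}M+\epsilon_1$, where $\epsilon_1=8H(2+\log|\mathcal A|)/T$.*

**Lemma 3** (Stage 2). *Let $R=2+(H+\log|\mathcal A|)/\zeta$ and $2H\gamma^T\le\zeta$. If all calls are $\zeta$-accurate, then $0\le Q^{*,y_k}-Q^{x_k,y_k}\le11H^2\zeta$.*

Together they give the iteration complexity.

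**Proposition 1.** *Let $\mu_0$ have a density and let $\epsilon\in(0,1]$. Take $R$ as in Lemma 3, with*
$$\zeta=\frac{\epsilon}{144H^4},\qquad K=1+\Big\lceil H\log\frac{6H}\epsilon\Big\rceil,\qquad T=\Big\lceil\frac{24H^2(2+\log|\mathcal A|)}\epsilon\Big\rceil.$$
*Under the assumptions above, the critic parameters $\beta,m,N,n,L$ can be chosen so that, with probability at least $1-\delta$, the algorithm of Section 3.3 satisfies*
$$\mathbb E_{s\sim\mu_0}\big[V^{*,y_K}(s)-V^*(s)\big]\le\epsilon .$$
*It makes at most $2(K+1)T=\tilde O\big(\frac1{(1-\gamma)^3\epsilon}\big)$ policy updates.*

The count contains no concentrability coefficient, and no lower bound on the policy iterates is assumed. Running the algorithm again with the players exchanged gives a two-sided $2\epsilon$-equilibrium.

Some correction to Proposition 1 of Zhou et al. is necessary. The inner-loop length $T$ prescribed there does not involve $\epsilon$, and when rounded up it equals $1$ for all large $n$. No fixed $T$ works.

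**Proposition 2.** *There is a game satisfying their Assumptions 1–4 in which the critic is exact and the following holds. For every $T$ there is $c(T)>0$ such that the output of their Algorithm 3 has one-sided gap at least $c(T)$, in every round and for every step size $\eta>0$. If $\eta\ge100$, the gap is at least $1/40$ for every $T$.*

## 5 Conclusion

The evaluation theorem for spectral dynamic embedding follows from a concentration bound for averages, a determinant identity and a contraction. With the modified actor, the same critic gives the advertised iteration complexity. We leave open whether the printed updates attain that complexity with a smaller step size and an $\epsilon$-dependent $T$.

## A Error analysis for Policy Evaluation

Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto $\mathcal F$. We measure the approximation error by
$$\mathcal E(\nu)=\sup_{|V|\le1}\|(I-\Pi)PV\|_\nu .$$

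### A.1 Approximation Error

**Proposition A.1.** *For any fixed probability measure $\nu$, we have $\mathcal E(\nu)\le\tilde g\,\varepsilon_{\rm ker}$ outside an event of probability $\delta/3$. For Nyström features the bound is subject to Assumption 3, and the event does not depend on $\nu$.*

*Proof.* Suppose $\hat k$ is a bounded kernel such that $z\mapsto g(z)\hat k(\bar f(z),s)$ lies in $\mathcal F$ for every $s$. Replacing $k$ by $\hat k$ in (1) turns $PV$ into an element of $\mathcal F$. Thus
$$\mathcal E(\nu)\le\tilde g\,\Big\|\int|k-\hat k|(\bar f(\cdot),s)\,p(s)\,ds\Big\|_\nu.\tag{5}$$

*Random features.* Take
$$\hat k(s,s')=\frac1m\sum_i\cos\big(\sqrt{1-\alpha^2}\,\omega_i^\top(s-s')\big),$$
which is admissible by the addition formula. The summands are independent, bounded by $1$, and have mean $k$. Apply Lemma 1 to them as functions of $(z,s)$ in $L^2(\nu\otimes p)$. By Jensen's inequality, the norm in (5) is at most $\iota/\sqrt m$.

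*Nyström features.* Take $\hat k(s,s')=\sum_{i\le m}e_i(s)e_i(s')$. Write $k_s=k(s,\cdot)$, a unit vector of $\mathcal H$. Let $\rho(s)\le1$ be its distance from $\operatorname{span}(e_1,\dots,e_m)$. Cauchy–Schwarz gives $|k-\hat k|(\cdot,s)\le\rho(s)$, so it suffices to bound $\mathbb E_p\rho$.

Reveal the landmarks one at a time, and put
$$W_j=\frac IN+\sum_{i\le j}k_{\bar s_i}\otimes k_{\bar s_i},\qquad u_j(s)=\langle k_s,W_j^{-1}k_s\rangle,\qquad q_j=\mathbb E_p\frac{u_j}{1+u_j}.$$
The $W_j$ increase, so the $q_j$ decrease. Each $NW_j$ is a finite-rank perturbation of $I$, and we let $D_j$ be its determinant. The rank-one update formula gives $D_{j+1}=D_j(1+u_j(\bar s_{j+1}))$. Therefore
$$\mathbb E\big[D_j/D_{j+1}\mid\bar s_1,\dots,\bar s_j\big]=1-q_j\le e^{-q_j}.$$
Since $D_0=1$, successive conditioning gives $\mathbb E[e^{q_0+\dots+q_{N-1}}/D_N]\le1$. By Markov's inequality, with probability at least $1-\delta/3$,
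$$Nq_N\le q_0+\dots+q_{N-1}\le\log\frac{3D_N}{\delta}=\log\frac3\delta+\sum_{j\le N}\log(1+N\lambda_j).\tag{6}$$

We have $W_Ne_i=(\lambda_i+1/N)e_i$, and $W_N=I/N$ on the orthogonal complement of $e_1,\dots,e_N$. Hence $\rho^2\le\tau u_N$, where $\tau=\lambda_{m+1}+1/N$. By Cauchy–Schwarz and $\rho^2\le\rho$,
$$(\mathbb E_p\rho)^2\le\mathbb E_p\frac{\rho^2}{\tau+\rho^2}\cdot\mathbb E_p(\tau+\rho^2)\le q_N(\tau+\mathbb E_p\rho).$$
Solving the quadratic inequality gives $\mathbb E_p\rho\le q_N+\sqrt{\tau q_N}$.

It remains to insert Assumption 3. It gives $\tau\le(1+c_1)/N\le\Lambda/N$. Each term of the last sum in (6) is at most $\log(1+N^2)$, and each term with $j>(3\log N/c_2)^h$ is at most $c_1/N$. So $q_N\le\Lambda/N$, and $\mathbb E_p\rho\le2\Lambda/N$. $\square$

### A.2 Statistical Error

Condition on the features. Write $\mathcal E=\mathcal E(\nu_\pi)$ and $\xi=\iota B^2/(\Upsilon_1\sqrt n)$.

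**Proposition A.2.** *If $\xi\le1/(8H)$ and $L\ge H\log n$, then with probability at least $1-2\delta/3$,*
$$\|Q^\pi-\hat Q_L\|_\nu\le2H^2\mathcal E+9H^2\xi .$$

*Proof.* The coordinates of $\varphi=\Sigma^{-1/2}\phi$ form an orthonormal basis of $\mathcal F$, and $\|\varphi\|^2\le B^2/\Upsilon_1$. In this basis, $\Pi P^\pi$ acts on $\mathcal F$ by the matrix $C=\mathbb E[\varphi(z)\varphi(z')^\top]$, so $\|C\|\le1$. Put
$$\hat S=\frac1n\sum_i\varphi(z_i)\varphi(z_i)^\top,\qquad\hat C=\frac1n\sum_i\varphi(z_i)\varphi(z_i')^\top.$$
By Lemma 1 in the Frobenius norm, $\|\hat S-I\|\le\xi$ and $\|\hat C-C\|\le\xi$ with the stated probability. On this event
$$\|\hat S^{-1}\hat C-C\|=\big\|\hat S^{-1}\big(\hat C-C+(I-\hat S)C\big)\big\|\le\frac{2\xi}{1-\xi}\le4\xi .$$

Write $\hat Q_l=\varphi^\top v_l$. Since $r\in\mathcal F$, the normal equations for (2) give $\hat Q_{l+1}=r+\gamma\varphi^\top\hat S^{-1}\hat Cv_l$. Subtracting $Q^\pi=r+\gamma P^\pi Q^\pi$, we get
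$$\hat Q_{l+1}-Q^\pi=\gamma\Pi P^\pi(\hat Q_l-Q^\pi)-\gamma(I-\Pi)PV^\pi+\gamma\varphi^\top(\hat S^{-1}\hat C-C)v_l .$$
Let $d_l=\|\hat Q_l-Q^\pi\|_\nu$. Then $\|v_l\|\le H+d_l$, so
$$d_{l+1}\le\gamma d_l+H\mathcal E+4\xi(H+d_l)\le\Big(1-\frac1{2H}\Big)d_l+H(\mathcal E+4\xi).$$
As $d_0\le H$, it follows that $d_L\le He^{-L/(2H)}+2H^2(\mathcal E+4\xi)$. The first term is at most $H/\sqrt n\le H^2\xi$. $\square$

### A.3 Total Error for Policy Evaluation

The two propositions already bound the error without $\Upsilon_2$. The next inequality puts that bound in the form (4).

**Lemma A.1.** *With $\Gamma=B^4/(\Upsilon_1\Upsilon_2)$, we have $H\le H^2\mathcal E+\Gamma$.*

*Proof.* Let $u=\mathbb E_\nu\phi$ and $F=\phi^\top A^{-1}u$. By the definition of $A$, the function $F-\gamma P^\pi F-1$ is orthogonal to $\mathcal F$. Thus $F=\Pi(1+\gamma P^\pi F)$. Since $1+\gamma H=H$,
$$F-H=\gamma\Pi P^\pi(F-H)-H(I-\Pi)1 .$$
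As $P1=1$, this yields $\|F-H\|_\nu\le H^2\mathcal E$. Hence $u^\top A^{-1}u=\mathbb E_\nu F\ge H-H^2\mathcal E$.

Because $P^\pi$ is nonexpansive, $w^\top Aw\ge0$ for all $w$. The symmetric part of $A^{-1}$ is therefore positive semidefinite, and its norm is at most its trace. Also $\Upsilon_1\dim\mathcal F\le\operatorname{tr}\Sigma\le B^2$. So
$$u^\top A^{-1}u\le B^2\operatorname{tr}A^{-1}\le\frac{B^2\dim\mathcal F}{\Upsilon_2}\le\Gamma.\qquad\square$$

The proof is unchanged if the inner expectation in their Assumption 3 is read as unconditional, that is, with $\mathbb E_\nu$ in place of $P^\pi$ in $A$.

**Proof of Theorem 1.** The condition on $n$ says that $H\xi\le1/8$. Propositions A.1 and A.2 hold together outside an event of probability $\delta$. Lemma A.1 then gives
$$\|Q^\pi-\hat Q_L\|_\nu\le2H^2\mathcal E+9H\xi\,(H^2\mathcal E+\Gamma)\le4H^2\mathcal E+9H\xi\Gamma .$$
Substitute $\mathcal E\le\tilde g\,\varepsilon_{\rm ker}$ and $B^2=2m\tilde g^2$. $\square$

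**Remark A.1.** Suppose the right side of (4) is at most $H$. On the event of Proposition A.1 we get $9H\xi\Gamma\le H-4H^2\mathcal E\le\Gamma$. So $H\xi\le1/9$, and the condition on $n$ holds automatically.

## B Convergence analysis

We first show how errors propagate through policy iteration. The same lemma serves the outer loop and Stage 2.

**Lemma B.1.** *Consider any discounted zero-sum game with finite action sets and $|r|\le1$. Given policies $y_k$, put $U_k=V^{*,y_k}$ and $G_k=Q^{*,y_k}$. Suppose that*
$$\max_aG_k(s,a,y_{k+1})\le\min\{U_k(s),\ \operatorname{val}G_k(s,\cdot,\cdot)+\epsilon_1\}+E_k(s)\tag{7}$$
*for all $s$ and $k$, where $\epsilon_1\ge0$, $E_k\ge0$ and $PE_k\le\epsilon_2$. Then*
$$U_{k+1}-V^*\le2H\gamma^k+H\epsilon_1+H^2\epsilon_2+E_k .$$

*Proof.* Let $D=\sup(G_{k+1}-G_k)$. By the Bellman equation, $U_{k+1}$ is at most the left side of (7) plus $D$.

The first entry of the minimum gives $U_{k+1}-U_k\le E_k+D$. Applying $\gamma P$ yields $D\le\gamma(\epsilon_2+D)$, so $D\le\gamma H\epsilon_2$.

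With $d_k=\sup(G_k-Q^*)$, the second entry gives
$$U_{k+1}-V^*\le d_k+\epsilon_1+\gamma H\epsilon_2+E_k.\tag{8}$$
Applying $\gamma P$ yields $d_{k+1}\le\gamma(d_k+\epsilon_1+H\epsilon_2)$. Hence $d_k\le2H\gamma^k+\gamma H(\epsilon_1+H\epsilon_2)$. Insert this in (8). $\square$

**Proof of Lemma 2.** For $w=(x,y)$, put $Jw=(My,-M^\top x)$ and $\|w\|^2=\|x\|_1^2+\|y\|_1^2$. Then $\langle Jw,w\rangle=0$ and $\eta|\langle Jw,w'\rangle|\le\frac12\|w\|\|w'\|$. Let $\mathrm{KL}$ be the sum of the two players' divergences, and let $\Delta_t=w^t-w^{t-1}$.

The exponent in (3) is $\eta J(w^{t+1}-\Delta_{t+1}+\Delta_t)$. Take logarithms in (3) and pair with $w-w^{t+1}$, where $w$ is any pair of distributions. This gives
$$\begin{aligned}\eta\langle Jw^{t+1},w\rangle={}&\mathrm{KL}(w\|w^t)-\mathrm{KL}(w\|w^{t+1})\\&+\eta\langle J\Delta_{t+1},w-w^{t+1}\rangle-\eta\langle J\Delta_t,w-w^t\rangle\\&+\eta\langle J\Delta_t,\Delta_{t+1}\rangle-\mathrm{KL}(w^{t+1}\|w^t).\end{aligned}$$
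Sum over $0\le t<T$, using $\Delta_0=0$.

- The first line telescopes to at most $2\log|\mathcal A|$.
- The second telescopes to at most $4$, since two pairs of distributions are at distance at most $\sqrt8$.
- By Pinsker's inequality, the third is at most $\frac14(\|\Delta_t\|^2-\|\Delta_{t+1}\|^2)$, so its sum is nonpositive.

With $\bar x=\frac1T\sum_{t=1}^Tx^t$, we obtain $x^\top M\bar y-\bar x^\top My\le\epsilon_1$ for all $x,y$. Finally, $\min_y\bar x^\top My\le\operatorname{val}M$. $\square$

**Proof of Lemma 3.** Let $q_t(s,a)=Q^{x'_t,y_k}(s,a,y_k)$, and let $e_t$ be the error of the $t$-th call. The policy $x'_{t+1}$ is the softmax of $R^{t+1}\tilde q_t$, where
$$\tilde q_t=\sum_{i\le t}R^{i-t}\hat Q^{(i)}(\cdot,\cdot,y_k),\qquad|\tilde q_t-q_t|\le\tilde e_t:=e_t+\sum_{i<t}R^{i-t}(H+e_i).$$
This softmax loses at most $R^{-1}\log|\mathcal A|\le\zeta$ against $\max_a\tilde q_t$. It therefore loses at most $E_t=\zeta+2\tilde e_t$ against $\max_aq_t$. Moreover,
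$$PE_t\le3\zeta+\frac{2(H+\zeta)}{R-1}\le5\zeta .$$

Absorb $y_k$ into the environment and negate the rewards. The player using $x'_t$ is now a minimizer whose opponent has one action, and (7) holds with $\epsilon_1=0$. Lemma B.1 gives
$$0\le V^{*,y_k}-V^{x_k,y_k}\le2H\gamma^{T-1}+5H^2\zeta+E_{T-1}.$$
Apply $\gamma P$, with the kernel $P$ of the original game. $\square$

**Lemma B.2.** *Let $\mu_0$ have a density. Given $\zeta\in(0,1]$ and a number of adaptive calls, the critic parameters can be chosen so that, under the assumptions, all calls are $\zeta$-accurate with probability at least $1-\delta$.*

*Proof.* Fix $z_0$ and put $w=d\mu_0/dP(\cdot|z_0)$. For every $t>0$,
$$\int\min(e,H)\,d\mu_0\le t\,Pe(z_0)+H\mu_0\{w>t\}.$$
So it suffices to ensure $Pe\le\zeta'$ for a small enough $\zeta'\in(0,\zeta]$.

Mixing changes the joint action law by at most $4\beta$ in $\ell_1$. By the Bellman equation, it changes $Q$ by at most $4\beta H^2$. Take $\beta=\zeta'/(8H^2)$. It remains to ensure $Pe'\le\zeta'/2$, where $e'$ is the error relative to the mixed pair $\pi$.

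Let $\nu=\nu_\pi$. Its state marginal is $\nu_S=\int P(\cdot|z')\,\nu(dz')$. Jensen's inequality and a Gaussian integral give
$$\int\frac{P(s|z)^2}{\nu_S(s)}\,ds\le\int e^{\|f(z)-f(z')\|^2/\sigma^2}\nu(dz')\le e^{4c_f^2/\sigma^2}.$$
Every action pair has probability at least $(\beta/|\mathcal A|)^2$. By Cauchy–Schwarz,
$$Pe'\le e^{2c_f^2/\sigma^2}\,\frac{|\mathcal A|}\beta\,\|\hat Q-Q^\pi\|_\nu .$$

The policies depend on the features, so we need $\mathcal E(\nu_\pi)$ to be small for all $\pi$ at once. For Nyström features, Proposition A.1 gives this for large $N$. For random features, put $\bar\nu=\mathcal N(0,2\sigma^2I_d)\otimes\mathrm{Unif}(\mathcal A^2)$. Comparing Gaussian densities shows that $\nu_\pi\le C_0\bar\nu$, where $C_0=|\mathcal A|^22^{d/2}e^{c_f^2/(2\sigma^2)}$. Thus $\mathcal E(\nu_\pi)\le\sqrt{C_0}\,\mathcal E(\bar\nu)$, and we apply Proposition A.1 to $\bar\nu$ with large $m$.

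With the features fixed, take $n$ large and $L=\lceil H\log n\rceil$. Apply Proposition A.2 to each call, conditionally on the past, and take a union bound. $\square$

**Proof of Proposition 1.** By Lemma B.2, we may assume that all calls are $\zeta$-accurate. Lemma 3 applies, because $2H\gamma^T\le2He^{-48H/\epsilon}\le\zeta$.

In Stage 1 of round $k+1$, let $e$ be the error of the call. The entries of $M$ are then within $\bar e(s)=e(s)+11H^2\zeta$ of those of $G_k(s,\cdot,\cdot)$. We check (7) with $E_k=2\min(\bar e,H)$.

- If $\bar e(s)\le H$, Lemma 2 applies. The choice of $y_{k+1}(s)$ gives $\max_a(My_{k+1})_a\le\min\{\max_a(My_k)_a,\operatorname{val}M+\epsilon_1\}$. Replacing $M$ by $G_k$ on both sides costs at most $2\bar e(s)$.
- If $\bar e(s)>H$, then (7) holds because $|G_k|\le H$.

Both $PE_k$ and $\int E_k\,d\mu_0$ are at most $24H^2\zeta$. Lemma B.1 now gives
$$\int(V^{*,y_K}-V^*)\,d\mu_0\le2H\gamma^{K-1}+H\epsilon_1+48H^4\zeta\le\epsilon.\qquad\square$$

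## C A counterexample for the printed algorithm

We prove Proposition 2.

**The game.** Take $\gamma=0$, $d=\sigma=1$, $\mathcal A=\{\pm1\}$, $\mu_0=\mathcal N(0,1)$ and $f=\tanh s+2a+b$. With $\kappa(s)=1-2^{\lfloor s\rfloor}$, set
$$r(s,a,b)=\begin{cases}a/2+b\,(a-\kappa(s))/4,&s<0,\\ a\,(b-5/6)/2,&s\ge0.\end{cases}$$

**The assumptions.** The map $f$ is bounded and injective. Injectivity makes the Fourier features of distinct triples linearly independent, which is their Assumption 4.

As functions of $f$, the coordinates of $\psi$ are exponential sums times a common factor $e^{cf^2}$ with $c\ne0$. They are analytic and, together with the constant $1$, almost surely linearly independent. For fixed actions, $r$ is a nonzero constant on each interval $[j,j+1)$. Hence, for $w\ne0$, the function $\phi^\top w$ vanishes only on a null set.

All stationary state densities are bounded below by one positive function $\underline p$, so they have full support. Also
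$$w^\top\Sigma w\ge\int\min_{a,b}(\phi^\top w)^2\,\underline p(s)\,ds>0 .$$
Since $A=\Sigma$, compactness of the unit sphere gives their Assumption 3. For $n\ge\dim\mathcal F$, the regression (2) almost surely returns $r$ exactly. Their Assumption 5 holds on every finite run, because the logits are bounded.

**The dynamics.** The pseudocode does not define the starting values of rounds $k\ge1$. We allow the starting pair to be either uniform or the previous round's output. The weights may be either reset or carried over.

Under each of these readings, their update (10) is a softmax response to the opponent's last policy, with an inverse temperature $\theta_t\ge\eta$. Their Stage 2 returns a softmax response with inverse temperature in $[\eta,\eta T]$. Let $u_t,v_t$ be the mean actions of the two players in Stage 1, and let $\bar v=\frac1T\sum_{t=1}^Tv_t$.

**Case $\eta<100$.** For $s<0$, the action $a=1$ is dominant and the gap is $(1+\bar v)(1-\kappa)/4$. In every round, $u_0\le\tanh(100T)$. On the half-line where $\kappa(s)\ge\tanh(100T)$, it follows that
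$$v_1=-\tanh\big(\theta_1(u_0-\kappa)/4\big)\ge0.$$
So $1+\bar v\ge1/T$ there. Integrating against $\mu_0$ gives a positive lower bound that depends only on $T$.

**Case $\eta\ge100$.** For $s\ge0$, the gap is $|\bar v-5/6|/2$, and
$$u_t=\tanh\big(\theta_t(v_{t-1}-5/6)/2\big),\qquad v_t=-\tanh\big(\theta_tu_{t-1}/2\big).$$
If $|v_t-5/6|\ge0.1$, then $v_{t+2}$ is within $0.01$ of $\operatorname{sign}(5/6-v_t)$.

Suppose a round starts with $|v_0-5/6|\ge0.1$, as the first one does. Either $u_0=v_0=0$, or $u_0$ is the Stage 2 response to $v_0$. So $(v_1,v_2,\dots)$ is termwise within $0.01$ of one of the sequences
$$(0,1,1,-1,-1,1,1,\dots),\qquad\pm(1,1,-1,-1,1,1,\dots).$$
Every running average of these sequences is either $1$ or at most $2/3$. Hence $|\bar v-5/6|>0.1$, and by induction this holds in every round. The gap exceeds $1/20$ on $\{s\ge0\}$, which has $\mu_0$-measure $1/2$. $\square$
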